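# Counting Down: A Short Reduction from Satisfiability to Opacity Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system is opaque if an observer of its runs can never be certain of its secret. Balun, Masopust, and Osička proved that, unless the Strong Exponential Time Hypothesis (SETH) fails, current-state opacity of $N$-state automata over unrestricted alphabets cannot be decided in time $O^*(2^{N/(2+\varepsilon)})$ for any $\varepsilon>0$. We give a shorter proof, which uses one state per variable instead of two and rests on a single inequality. It turns a CNF formula with $n$ variables into an automaton with $n+1$ states, over an alphabet of polynomial size, and thereby improves the excluded running time to $O^*(2^{(1-\varepsilon)N})$. The reduction assumes no hypothesis, so its content is unaffected by the recently reported refutations of SETH. It also applies to universality, inclusion, and equivalence of nondeterministic finite automata over unrestricted alphabets.

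## 1 Introduction

Opacity formalizes the requirement that a system keep a secret from an intruder who knows the model and watches a run. In its basic form, *current-state opacity* (CSO), the model is a nondeterministic finite automaton (NFA), and no observation may prove that the automaton is in a secret state. Other variants protect the initial state, a past state, or the run itself; see Jacob et al. [7] for a survey.

The verification of CSO is PSPACE-complete [1, 3], and the subset construction solves it in time $O^*(2^N)$ for $N$ states. Fernau and Krebs [5] showed that the Exponential Time Hypothesis (ETH) excludes time $2^{o(N)}$ for the closely related problem of NFA universality. Balun, Masopust, and Osička [2, Theorem 8] then showed that SETH excludes time $O^*(2^{N/(2+\varepsilon)})$ for CSO if the alphabet is part of the input. They asked whether this bound can be raised.

Their automaton enumerates the assignments of a formula, using a state for each literal, while the input string supplies a falsified clause for each assignment. The proof describes the intended strings by Zimin words, follows their computations through five claims, and treats the deviating strings separately. We know of no other reduction proving their theorem.

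In this paper, we keep their plan of enumerating assignments, and their idea of symbols that pair a clause with a bit position. We carry the plan out on the counter of Ryzhikov [11, Theorem 4], who constructed an $n$-state NFA in which the set of current states, read as a binary number, drops by at most one per symbol. He used it to show that a string emptying this set may need length $2^n-1$. Our contribution is a way to check a clause on such a counter without any additional state. The states that the clause requires to be present are simply *added*, which can only increase the counter. One inequality then covers all input strings, and no description of the intended strings is needed. Table 1 compares the two reductions.

| | States | Symbols | Time excluded by SETH for $N$ states |
|---|---|---|---|
| Balun et al. [2] | $2n+2$ | $(n+1)m$ | $O^*(2^{N/(2+\varepsilon)})$ |
| Theorem 4 | $n+1$ | at most $nm$ | $O^*(2^{(1-\varepsilon)N})$ |

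**Table 1.** Reductions to CSO from a formula with $n$ variables and $m$ clauses. In neither of them is the alphabet fixed.

Two preprints of October 2026 report refutations of ETH, and hence of SETH [4, 10]; see also [9]. If they are correct, every statement of the form "unless SETH fails" is true vacuously. We make no use of them. Instead, we state the reduction unconditionally: an $O^*(2^{\alpha N})$-time algorithm for CSO over unrestricted alphabets gives an $O^*(2^{\alpha n})$-time algorithm for the satisfiability of CNF formulas with clauses of any width. The same holds for the other notions of opacity considered in [2] (Corollary 7), and for universality, inclusion, and equivalence of NFAs (Corollary 8).

## 2 Preliminaries

An NFA is a tuple $\mathcal A=(Q,\Sigma,\delta,I)$ of states, symbols, a transition function $\delta\colon Q\times\Sigma\to 2^Q$, and initial states. A set $F$ of accepting states is added when needed. We put $\delta(S,a)=\bigcup_{q\in S}\delta(q,a)$ for $S\subseteq Q$ and extend $\delta$ to strings as usual. For $S,T\subseteq Q$, let
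$$L_m(\mathcal A,S,T)=\{w\mid \delta(S,w)\cap T\ne\emptyset\}\qquad\text{and}\qquad L(\mathcal A,S)=L_m(\mathcal A,S,Q).$$
For a set $\Gamma\subseteq\Sigma$ of observable symbols, the *projection* $P\colon\Sigma^*\to\Gamma^*$ erases the symbols outside $\Gamma$. When we do not mention $P$, it is the identity.

We regard a clause as a set of literals and a CNF formula as a set of clauses. CNF-SAT is the satisfiability problem for such formulas, and $k$-SAT is its restriction to clauses with at most $k$ literals. Throughout, $n$ counts variables and $N$ counts states. The alphabet is always part of the input, and $O^*$ suppresses factors polynomial in the size of the input.

**Hypothesis 1** (SETH [6])**.** There is no $\varepsilon>0$ such that, for every $k\geq 3$, the problem $k$-SAT is solvable in time $O(2^{(1-\varepsilon)n})$.

## 3 Opacity Definitions

We use the notions considered in [2]. Fix an NFA $\mathcal A$ and a projection $P$. In each definition, the secret set (subscript $S$) and the non-secret set (subscript $NS$) are disjoint.

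**Definition 2.** The NFA $\mathcal A$ is *current-state opaque* (CSO) with respect to $Q_S,Q_{NS}\subseteq Q$ if $P(L_m(\mathcal A,I,Q_S))\subseteq P(L_m(\mathcal A,I,Q_{NS}))$.

The remaining notions are needed only for Corollary 7.

**Definition 3.** The NFA $\mathcal A$ is

- *language-based opaque* (LBO) with respect to $L_S,L_{NS}\subseteq L(\mathcal A,I)$ if $P(L_S)\subseteq P(L_{NS})$, where each of the two languages is given in the form $L_m(\mathcal A,S,T)$;
- *initial-state opaque* (ISO) with respect to $I_S,I_{NS}\subseteq I$ if $P(L(\mathcal A,I_S))\subseteq P(L(\mathcal A,I_{NS}))$;
- *initial-and-final-state opaque* (IFO) with respect to $IQ_S,IQ_{NS}\subseteq I\times F$ if every string leading from $p$ to $q$, for some $(p,q)\in IQ_S$, has the same projection as a string leading from $p'$ to $q'$, for some $(p',q')\in IQ_{NS}$;
- *$K$-step opaque* ($K$-SO) with respect to $Q_S,Q_{NS}\subseteq Q$, where $K\in\{0,1,\ldots,\infty\}$, if for all strings $u,v$ with $|P(v)|\le K$ and $\delta(\delta(I,u)\cap Q_S,v)\neq\emptyset$, there are $u',v'$ with $P(u')=P(u)$, $P(v')=P(v)$, and $\delta(\delta(I,u')\cap Q_{NS},v')\ne\emptyset$. The case $K=\infty$ is *infinite-step opacity* (INSO).

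## 4 Lower Bounds from Satisfiability

Part (b) of the following theorem contains the main theorem of [2].

**Theorem 4.** *From a CNF formula $\varphi$ with $n\ge1$ variables and $m\geq1$ clauses, one can construct in polynomial time an instance of CSO, with $n+1$ states and at most $nm$ symbols, that is opaque if and only if $\varphi$ is satisfiable. Consequently, for $N$-state NFAs over unrestricted alphabets:*

*(a) For every $\alpha>0$, if CSO is decidable in time $O^*(2^{\alpha N})$, then CNF-SAT is decidable in time $O^*(2^{\alpha n})$.*

*(b) Unless SETH fails, CSO is not decidable in time $O^*(2^{(1-\varepsilon)N})$ for any $0<\varepsilon<1$. In particular, it is not decidable in time $O^*(2^{N/(2+\varepsilon)})$ for any $\varepsilon>0$.*

**Proof.** Given the construction, (a) is immediate from $N=n+1$. For fixed $k$, an instance of $k$-SAT has $O(n^k)$ clauses. Hence (a) with $\alpha=1-\varepsilon$ solves $k$-SAT in time $O(2^{(1-\varepsilon/2)n})$ for every $k$, which proves (b).

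The idea of the construction is to read the set of current states both as an assignment and as a binary counter. The counter can be lowered only by naming a clause that the assignment falsifies, so it never gets past a satisfying assignment.

Let $\varphi$ have variables $x_1,\ldots,x_n$ and clause set $C$. We may assume that the all-zero assignment does not satisfy $\varphi$; otherwise, replace $C$ by the single clause $x_1$. Put $X=\{1,\ldots,n\}$. A set $S\subseteq X$ stands for the assignment in which $x_i=1$ exactly for $i\in S$, and it has the value $\operatorname{val}(S)=\sum_{i\in S}2^{i-1}$. Distinct sets have distinct values. For a nonempty set $S$ with minimum $t$, let
$$S^-=(S\setminus\{t\})\cup\{1,\ldots,t-1\},\qquad\text{so that}\qquad \operatorname{val}(S^-)=\operatorname{val}(S)-1 .$$

The alphabet is $\Sigma=C\times X$. For a symbol $a=(c,t)$, define
$$\mathrm{On}(a)=\{t\}\cup\{i\mid \neg x_i\in c\},\qquad \mathrm{Off}(a)=\{1,\ldots,t-1\}\cup\{i\mid x_i\in c\}.$$
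Thus, for every nonempty $T\subseteq X$,
$$\mathrm{On}(a)\subseteq T\ \text{ and }\ T\cap\mathrm{Off}(a)=\emptyset\quad\iff\quad \min T=t\ \text{ and }\ T\text{ falsifies }c. \tag{1}$$

The NFA $\mathcal A_\varphi$ has the states $X\cup\{s\}$, all of them initial. The state $s$ is secret and the states of $X$ are non-secret. We set $\delta(s,a)=\{s\}$ for all $a\in\Sigma$, and define the transitions from $i\in X$ by taking $S=\{i\}$ in the rule
$$\delta(S,a)=\begin{cases}(S\cup\mathrm{On}(a))^- & \text{if } S\cup \mathrm{On}(a)\text{ is disjoint from }\mathrm{Off}(a),\\ X&\text{otherwise.}\end{cases}\tag{2}$$
This takes polynomial time.

Rule (2) then holds for every nonempty $S\subseteq X$. Indeed, $S\cup\mathrm{On}(a)$ is the union of the sets $\{i\}\cup\mathrm{On}(a)$ with $i\in S$. If one of them meets $\mathrm{Off}(a)$, both sides of (2) equal $X$. Otherwise, they all have minimum $t$ by (1), and removing $t$ and adding $1,\ldots,t-1$ commutes with their union.

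**Claim 5.** *The formula $\varphi$ is satisfiable if and only if $\delta(X,w)\neq\emptyset$ for all $w\in\Sigma^*$.*

Suppose that $\varphi$ is unsatisfiable. Every nonempty $S\subseteq X$ falsifies some clause $c$, and the symbol $a=(c,\min S)$ gives $\delta(S,a)=S^-$ by (1) and (2). Hence $2^n-1$ symbols lead from $X$ to $\emptyset$.

Suppose that $A\subseteq X$ satisfies $\varphi$, so that $A\neq\emptyset$. We show by induction on $|w|$ that
$$\operatorname{val}(\delta(X,w))\ \ge\ \operatorname{val}(A)\ >\ 0 .$$
The set $X$ has the largest value, which settles the empty string. Let $\operatorname{val}(S)\ge\operatorname{val}(A)$ and $a=(c,t)$. By (2) and (1), the set $\delta(S,a)$ is either $X$, or $T^-$ for a set $T\supseteq S$ that falsifies $c$. In the latter case, $\operatorname{val}(T)\ge\operatorname{val}(A)$ and $T\ne A$, and therefore $\operatorname{val}(T^-)=\operatorname{val}(T)-1\ge\operatorname{val}(A)$. This proves the claim.

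After a string $w$, the set of current states of $\mathcal A_\varphi$ is $\{s\}\cup\delta(X,w)$. Thus $\mathcal A_\varphi$ is CSO if and only if $\delta(X,w)$ is never empty, that is, if and only if $\varphi$ is satisfiable. ∎

A small formula shows both directions at work.

**Example 6.** Let $c_1=x_1\lor x_2$, $c_2=\neg x_1$, and $c_3=x_1\lor\neg x_2$. The formula $c_1\land c_2\land c_3$ is unsatisfiable, and the counter runs down:
$$\{1,2\}\xrightarrow{(c_2,1)}\{2\}\xrightarrow{(c_3,2)}\{1\}\xrightarrow{(c_2,1)}\emptyset .$$
At the end only $s$ remains, and the secret is revealed.

The formula $c_1\land c_2$ is satisfied by $A=\{2\}$. For each of the symbols $(c_1,1)$, $(c_1,2)$, and $(c_2,2)$, the sets On and Off intersect, so these symbols reset the counter to $X$. The remaining symbol $(c_2,1)$ takes $X$ to $\{2\}$. Applied to $\{2\}$, it adds state $1$ and then decrements, giving $\{2\}$ again. The counter never drops below $A$.

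As in [2], the same automaton serves for the other notions of opacity.

**Corollary 7.** *Over unrestricted alphabets, parts (a) and (b) of Theorem 4 also hold for LBO, ISO, IFO, INSO, and $K$-SO for every $K$.*

**Proof.** By Claim 5, the formula $\varphi$ is satisfiable if and only if $L(\mathcal A_\varphi,X)=\Sigma^*$. It suffices to express this equality in each notion using $n+O(1)$ states.

Since $L(\mathcal A_\varphi,\{s\})=\Sigma^*$, the equality is ISO for $I_S=\{s\}$ and $I_{NS}=X$. With all states accepting, it is also IFO for $IQ_S=\{(s,s)\}$ and $IQ_{NS}=X\times X$.

For $K$-SO and INSO, take $Q_S=\{s\}$ and $Q_{NS}=X$. The set $\delta(\delta(I,u)\cap Q_S,v)=\{s\}$ is never empty, and $\delta(\delta(I,u)\cap Q_{NS},v)=\delta(X,uv)$. As $v$ may be the empty string, the definition asks precisely that $\delta(X,w)\neq\emptyset$ for all $w$.

For LBO, add an initial state $s'$, an unobservable symbol $b$, and a transition from $s'$ to $s$ under $b$. Let $L_S=b\Sigma^*$ consist of the strings leading from $s'$ to $s$, and let $L_{NS}=L(\mathcal A_\varphi,X)$. These languages are disjoint, and $P(L_S)\subseteq P(L_{NS})$ if and only if $L(\mathcal A_\varphi,X)=\Sigma^*$. ∎

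## 5 Discussion and Conclusions

We reduced CNF-SAT to opacity with one state per variable. Over unrestricted alphabets, any improvement of the base $2$ in the $O^*(2^N)$ bound for CSO therefore gives the same improvement for CNF-SAT. For instance, an $O^*(1.5^N)$-time algorithm, a possibility raised in [2], would decide CNF-SAT in time $O^*(1.5^n)$.

If we delete $s$ from $\mathcal A_\varphi$ and make all states accepting, we obtain an $n$-state NFA that accepts $\Sigma^*$ if and only if $\varphi$ is satisfiable. Comparing it with a one-state automaton for $\Sigma^*$ gives instances of inclusion and equivalence.

**Corollary 8.** *Over unrestricted alphabets, parts (a) and (b) of Theorem 4 also hold for universality of an NFA, and for inclusion and equivalence of two NFAs, where each automaton has at most $N$ states. This is so even if all states are both initial and accepting.* ∎

The reduction also transfers hypotheses weaker than SETH. The Weak ETH, discussed in [9], states that 3-SAT cannot be solved in time $O(2^{n^{1-\varepsilon}})$ for any $0<\varepsilon<1$. Under this hypothesis, none of the problems above can be solved in time $O^*(2^{N^{1-\varepsilon}})$, since such an algorithm would solve 3-SAT in time $O(2^{n^{1-\varepsilon/2}})$. For CSO, the reduction of [2] yields this consequence as well.

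Two questions of [2] are not addressed here. Our alphabet grows with the formula, so we obtain no bound for a fixed alphabet. Our instances of IFO have non-secret pairs that form a Cartesian product, a case solvable in time $O^*(2^N)$ [2], so they do not explain the super-exponential running time of the general algorithms studied by Masopust and Osička [8].
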